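# How Many Times Must the Learning Rate Be Annealed? A Generalization Hierarchy for Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wei and Ma proved that annealing a large learning rate once can improve the generalization of a two-layer ReLU network. We show that in their model every further drop can be indispensable. For each $k$ we construct a distribution on which step decay with $k$ stages reaches zero test error in $S$ steps, from a number of examples independent of $S$. Every schedule with fewer stages has test error close to one, even with $\Omega(S)$ examples. The lower bound allows any stopping time and weight decay, and each stage may be a whole cycle of warmup and cosine or linear decay. The gap in sample size is optimal, because a small constant rate matches the test loss of any $S$-step schedule from $O(S)$ examples. The number of stages needed can be $\Omega(\log S/\log\log S)$.

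## 1 Introduction

Neural networks are often trained with a learning rate that is lowered several times. Li, Wei and Ma [10] explained the benefit of one such drop through *learning order*. In their model, the noise of a large rate keeps a two-layer network from fitting a fine pattern, so the network learns a linearly separable pattern first. On their distribution, one drop gives test error $O(p^{3/2})$ up to a logarithmic factor, while a small constant rate gives $\Omega(p)$. Here $p$ is a small fraction of the data.

This leaves open how much a schedule can achieve through learning order. A large rate followed by a small one might already capture the whole effect. A smooth decay, which passes through all intermediate rates, might also do as well as any sequence of drops. We show that both guesses are false for the network, loss and noisy gradient updates of [10].

**Theorem 1.1 (Informal, $k$ stages).** *For every $k\ge2$, $\varepsilon>0$ and large $n$, there is a distribution on which step decay with $k$ stages reaches zero test error from $O((k/\varepsilon)\log k)$ examples in $O_{k,\varepsilon}(n)$ steps.*

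**Theorem 1.2 (Informal, fewer stages).** *On the same distribution, for every sample size from that one up to $n$, every schedule with fewer than $k$ stages has test error at least $1-\varepsilon$. This remains true if each stage is an arbitrary log-concave sequence of rates.*

For $k=2$, a single drop therefore beats every constant, cosine, linear, exponential and warmup–stable–decay schedule. The failure is one of generalization, since a small constant rate does reach small training loss.

There is little room to strengthen these results. For fixed $k$ and $\varepsilon$, a small constant rate succeeds with $O(n)$ examples, and such a bound holds for every distribution (Theorem 3.5). The number of stages required can come within a $\log\log S$ factor of the number of dyadic scales between $1/S$ and $1$ (Corollary 3.4).

The idea is that **a drop acts as early stopping for one pattern**. Our patterns have an easy part, which is learned slowly, and a hard part, which is learned quickly but erased by noise. The easy part gains weight while the noise is above a threshold. Once the rate falls below it, the hard part fits the examples and the easy weight freezes. We construct a distribution that requires $k$ different freezing times, and prove that one stage can supply only one of them.

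### 1.1 Related Work

The closest work is [10], from which we take the model, the two kinds of features, and the split of the weights into signal and noise. Nakkiran [13] obtained a factor-two gain from one drop in linear regression. Beugnot et al. [2] and Lu et al. [12] separate large from small rates for kernel methods and convolutional networks. These results compare with a small rate. We know of no earlier generalization lower bound against all schedules with a given number of stages.

You et al. [15] observed that successive drops let a network learn more complex patterns. Li, Lyu and Arora [11] argue that, for normalized networks trained to equilibrium, step decay reduces to two phases. Our results exclude any such reduction in the model of [10]. The idea that different features have different best stopping times appears in Heckel and Yilmaz [8].

Another line of work compares schedules by convergence rate. Ge et al. [5] show that step decay beats polynomial decay for the last iterate in least squares. Optimal schedules under scaling-law models are derived in [3, 9]. Ozgul et al. [14] separate decaying from small constant rates in the time needed for nonconvex optimization. In our lower bound, additional training time does not help.

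Our wide limit is a two-time kernel equation of the kind derived for Langevin training by Avidan et al. [1]. We prove the version we need. The maximum principle in Appendix C is in the spirit of classical results on Volterra equations with log-convex kernels [6]. Theorem 3.5 uses the stability method of [4, 7].

## 2 Setup and Notations

**Network and objective.** Inputs are $x=(x_1,x_2)\in\mathbb R^d\times\mathbb R^d$ with $\|x\|\le1$. As in [10], each component has its own block of neurons:
$$f(U;x)=\sum_{l=1}^{m}u_l[\langle U_l,x_1\rangle]_++\sum_{l=m+1}^{2m}u_l[\langle U_l,x_2\rangle]_+ .$$
The $u_l$ are independent, uniform in $\{\pm m^{-1/2}\}$, and not trained. We write $\widehat{\mathcal L}$ and $\mathcal L$ for the logistic loss on the $N$ training examples and on the distribution. The *margin* of $(x,y)$ is $yf(x)$.

**Parameters.** Fix integers $1\le j<k$ and $n\ge1$, and fix $\varepsilon\in(0,1/2]$. We will separate $k$ stages from $j$ stages. For a large absolute constant $C_0$, put
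$$L=\frac{C_0k}{k-j}\log\frac k\varepsilon,\qquad \Lambda=e^L,\qquad Z=\frac{kL}{\varepsilon},\qquad \sigma=\frac{\Lambda^{-5k-6}}{n},\qquad \omega=\frac{k+j}{2k}.$$
Since $\log Z\le3\log(k/\varepsilon)+\log C_0$, for any fixed $C$ and sufficiently large $C_0$ we have
$$C\log Z\le (k-j)L/k,\qquad\text{and hence}\qquad Z^C\le\Lambda. \tag{2.1}$$

**Data distribution.** There are $2k+4$ *patterns* $g$, with the following parameters.

| pattern | speed $b_g$ | coefficient $c_g$ | threshold $\theta_g$ |
|---|---|---|---|
| $\mathsf G_i$, $1\le i\le k$ | $\sigma\Lambda^{-2i}$ | $1/k$ | $\Lambda^{-k-6i-2}$ |
| $\mathsf B_i$, $1\le i\le k$ | $\sigma\Lambda^{-2i-1}$ | $-2/k$ | $\Lambda^{-k-6i-4}$ |
| $\mathsf C_0$ | $\sigma$ | $-Z^{-2}$ | none |
| $\mathsf C_1$ | $\sigma\Lambda^{-1}$ | $-\omega$ | none |
| $\mathsf C_2$ | $\sigma\Lambda^{-2}$ | $\omega$ | none |
| $\mathsf C_3$ | $\sigma\Lambda^{-2k-1}$ | $-4$ | none |

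Pattern $g$ consists of the two points $x_g^y=(y\sqrt{b_g}\,e_g,\ z_g^y)$ with labels $y=\pm1$, where the $e_g$ are orthonormal. For $\mathsf G_i$ and $\mathsf B_i$, put
$$r_g=\theta_g/\Lambda,\qquad a_g^2=\theta_gb_g/r_g^2\le\frac1{\Lambda n},\qquad \chi_g=1-r_g^2 .$$
The vectors $z_g^{\pm}$ have norm $a_g$, and the cosine of their angle is $\chi_g$. Different patterns use orthogonal planes. The patterns $\mathsf C_0,\dots,\mathsf C_3$ are *clocks*. They have $z_g^\pm=0$, and we set $a_g=\chi_g=0$.

Let $v=\sum_gc_g\sqrt{b_g}\,e_g$. For each label $y$ there are also $\lceil n/\varepsilon\rceil$ *bulk points* $(yv,\ e/2)$, each with its own *tag* $e$. The tags are orthonormal and orthogonal to all $z_g^\pm$.

The distribution $\mathcal D$ spreads mass $\varepsilon/2$ uniformly over the pattern points and the rest uniformly over the bulk points. Its dimension is $d=O(k+n/\varepsilon)$, and it is linearly separable using $x_1$ alone. The tags let the network memorize the bulk training examples, so its predictions on new bulk points are decided by what it learns from the patterns.

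A training set is *typical* if the frequency of every pattern point is between $1/2$ and $3/2$ times its probability. These frequencies are then at least $\varepsilon/(32k)$. By Chernoff's bound, an i.i.d. sample is typical with probability at least $0.99$ once $N\ge C(k/\varepsilon)\log k$.

**Notations.** Let $\log_+z=\max(\log z,0)$ and $\psi(z)=1/(1+e^z)$. The empirical mean is $\widehat{\mathbb E}$. All implicit constants are absolute and independent of $C_0$, which is chosen last. We use (2.1) freely.

## 3 Main Results

The entries of $U_0$ are i.i.d. $\mathcal N(0,\tau_0^2)$. We use the update of [10],
$$U_{t+1}=(1-\eta_t\lambda)U_t-\eta_t\big(\nabla\widehat{\mathcal L}(U_t)+\xi_t\big),$$
where $\xi_t$ has i.i.d. $\mathcal N(0,\tau_\xi^2)$ entries. A *run* is a choice of $\lambda\ge0$, $\tau_0>0$, $\tau_\xi\ge0$, $S\ge1$, and rates $\eta_0,\dots,\eta_{S-1}\in(0,1]$ with $\eta_t\lambda\le1/2$. Its *training time* is $T=\sum_t\eta_t$.

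A *phase* is an interval of steps on which $\tilde\eta_t\le\eta_t\le2\tilde\eta_t$ for some positive log-concave sequence $\tilde\eta$. A constant stage is a phase. So are exponential decay, halving at equal intervals, and a linear warmup followed by a plateau and a linear or cosine decay to zero.

We compare two algorithms.

- **Algorithm 1 ($k$ stages).** Let $\Delta_i=Z^{C_1}\Lambda^{2i+1}/\sigma$, where $C_1$ is an absolute constant. Stage $i=1,\dots,k$ uses rate $\Lambda^{-14i}$ for $\lceil\Lambda^{14i}\Delta_i\rceil$ steps. We take $\tau_\xi^2=\tau_0^2/\Delta_k$. The weight decay is the smaller root of $(1-\eta_0\lambda)^2\tau_0^2+\eta_0^2\tau_\xi^2=\tau_0^2$, as in Assumption 3.1 of [10].
- **Algorithm 2 ($j$ phases).** This is any run whose steps can be split into at most $j$ phases. It may be chosen with knowledge of $\mathcal D$ and of the training set, before the weights and noise are drawn.

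Put $\beta_t=1-\eta_t\lambda$. The noise part of the weights is defined by $\widetilde U_0=U_0$ and $\widetilde U_{t+1}=\beta_t\widetilde U_t-\eta_t\xi_t$. Let $\tau_t^2$ be the variance of its entries, and set
$$\varepsilon_m=\max_{t\le S}\tau_t+\big(\min_{t\le S}\tau_t\big)^{-1/2}m^{-1/4}.$$
Like [10], we work with polynomially small noise and polynomially large width.

**Assumption 3.1 (Over-parameterization).** $\varepsilon_m\le\sigma^4\eta_0/(1+T)^3$.

Any run meets this assumption after we scale $\tau_0$ and $\tau_\xi$ by a common small factor and take $m$ large.

**Theorem 3.2 (Analysis of Algorithm 1).** *Fix a typical training set of size $N\le n$. Algorithm 1 takes $S\le n\,(k/\varepsilon)^{O(C_0k^2/(k-j))}$ steps. Under Assumption 3.1, with probability at least $0.99$ its test error is zero and its test loss is at most $\varepsilon$.*

**Theorem 3.3 (Lower bound for Algorithm 2).** *Fix a typical training set of size $N\le n$. Under Assumption 3.1, with probability at least $0.99$ the test error of Algorithm 2 is at least $1-\varepsilon$.*

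For $j=k-1$ these give Theorems 1.1 and 1.2. Taking $k=\lfloor\delta'\log n/\log\log n\rfloor$ with $\delta'$ small, and $j=\lfloor k/2\rfloor$, gives the following.

**Corollary 3.4.** *Fix $\varepsilon$ and $\delta>0$. For arbitrarily large $S$, there is a distribution that step decay learns in $S$ steps from $O_{\varepsilon,\delta}(\log S)$ examples, but on which test error below $1-\varepsilon$ requires $\Omega_\delta(\log S/\log\log S)$ phases, even with $S^{1-\delta}$ examples.*

A non-increasing schedule with rates in $[1/S,1]$, such as Algorithm 1, splits into at most $1+\log_2S$ phases by grouping its rates dyadically. For such schedules, the corollary is tight up to the $\log\log S$ factor.

**The wide limit.** For $s\le t$, define
$$D(t,s)=\prod_{l=s}^{t-1}\beta_l,\qquad \nu_t=\frac{\tau_t^2}{D(t,0)^2},\qquad \rho(t,s)=\sqrt{\nu_s/\nu_t}.$$
Then $\rho(t,s)$ is the correlation between corresponding entries of $\widetilde U_s$ and $\widetilde U_t$, and
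$$\nu_{t+1}-\nu_t=\eta_t^2\tau_\xi^2/D(t+1,0)^2. \tag{3.1}$$
For $s<t$, let $\gamma_{t,s}=\eta_sD(t,s+1)$. Put $A(z)=\arcsin(z)/(2\pi)$ and $p(z)=1/4+A(z)$. The *limit predictor* is
$$F_t(x)=\sum_{s<t}\gamma_{t,s}\,\widehat{\mathbb E}_{(x',y')}\big[y'\psi(y'F_s(x'))\,\mathcal K_{\rho(t,s)}(x,x')\big], \tag{3.2}$$
where
$$\mathcal K_\rho(x,x')=\sum_{i=1,2}\langle x_i,x_i'\rangle\,p\big(\rho\cos\angle(x_i,x_i')\big).$$
Lemma A.1 shows that $F_t$ approximates the network. Our last theorem limits what any schedule can gain, on any distribution.

**Theorem 3.5 (The sample gap is optimal).** *Let $F$ be the final limit predictor of a run with training time $T$ on any fixed training set. Fix $T'$, $\tau_0$ and $\tau_\xi$. Let $F'$ be the limit predictor after $S'$ steps at the constant rate $T'/S'$ with $\lambda=0$. For all sufficiently large $S'$:*

1. *On every training set used for $F'$, we have $\widehat{\mathcal L}(F')\le\widehat{\mathcal L}(F)+2T/T'$.*
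2. *If that set consists of $N$ fresh samples from any distribution on the unit ball, then $\mathbb E\,\mathcal L(F')\le\mathcal L(F)+2T/T'+2T'/N$.*

With $T'=\sqrt{TN}$, the excess test loss is at most $4\sqrt{T/N}$. Algorithm 1 has $T\le S=O_{k,\varepsilon}(n)$, so the range $N\le n$ in Theorem 3.3 is optimal up to a factor depending on $k$ and $\varepsilon$. Part 1 shows that Algorithm 2 can reach training loss $O(\varepsilon)$ while it fails on the test data.

**Decomposition of the margins.** Fix a pattern and drop the index $g$. Let $\pi^\pm$ be the frequencies of its two points. Their residuals are $\alpha_t^y=\pi^y\psi(yF_t(x^y))$, and we put $\alpha_t=\alpha_t^++\alpha_t^-$. Define
$$\kappa(\rho)=\tfrac{a^2}2\big(p(\rho)-\chi p(\chi\rho)\big),\qquad J(\rho)=bA(\rho)+\tfrac{a^2}2\big(p(\rho)+\chi p(\chi\rho)\big).$$
Half the difference of $\mathcal K_\rho(x^+,x^+)$ and $\mathcal K_\rho(x^+,x^-)$ is $b/4+\kappa(\rho)$, and half their sum is $J(\rho)$. Accordingly, let
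$$w_t=\frac b4\sum_{s<t}\gamma_{t,s}\alpha_s,\qquad q_t=\sum_{s<t}\gamma_{t,s}\kappa(\rho(t,s))\alpha_s,\qquad \mu_t=\sum_{s<t}\gamma_{t,s}J(\rho(t,s))(\alpha^+_s-\alpha_s^-).$$
These are the margin due to the easy part, the margin due to the hard part, and the imbalance between the labels.

The influence of the bulk examples is measured by
$$R_t=\sum_{s<t}\gamma_{t,s}\widehat{\mathbb E}\big[\mathbf 1(x\text{ is bulk})\,\psi(yF_s(x))\big],\qquad E=2\sigma\max_{t\le S}R_t .$$
Distinct patterns are orthogonal in both blocks, and $|c_g|b_g/2\le2\sigma$. Hence (3.2) gives
$$\big|yF_t(x^y)-(w_t+q_t+y\mu_t)\big|\le E. \tag{3.3}$$
We write $w_g$ for the final value $w_S$ of pattern $g$. The length of a run is measured by
$$\bar T=\sum_{s<S}\gamma_{S,s},\qquad X=\log_\Lambda(\sigma\bar T).$$
From now on, all statements about $\mathcal D$ assume a typical training set with $N\le n$.

## 4 Characterization of Algorithm 1

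The hard parts of $\mathsf G_i$ and $\mathsf B_i$ are erased through stage $i$ and can be fitted afterwards. Stage $i$ ends when $\mathsf G_i$ has gained weight $L$ and the slower pattern $\mathsf B_i$ has only begun to be learned.

**Lemma 4.1.** *Under Algorithm 1, every pattern has $w_g\ge3\log Z$. For every $i$, we have $w_{\mathsf G_i}\ge L$ and $w_{\mathsf B_i}=O(\log Z)$.*

On a bulk point, the $k$ pairs then contribute about $L$ in total, which exceeds the offset $\omega L$ created by the clocks.

**Lemma 4.2.** *Under Algorithm 1, $yF_S(x)\ge2\log(k/\varepsilon)$ on the whole support of $\mathcal D$.*

## 5 Characterization of Algorithm 2

A phase that is too short teaches neither $\mathsf G_i$ nor $\mathsf B_i$. A phase that teaches $\mathsf G_i$ for too long also teaches $\mathsf B_i$, which cancels it. Each phase therefore serves at most one pair.

**Lemma 5.1.** *Under Algorithm 2, if $X\le8k$, then $\sum_{i}(w_{\mathsf G_i}-2w_{\mathsf B_i})\le jL+O(k\log Z)$.*

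The pairs now contribute at most about $jL/k$, which is below the offset. The clocks $\mathsf C_0$ and $\mathsf C_3$ handle very short and very long runs.

**Lemma 5.2.** *Under Algorithm 2, every bulk point outside the training set satisfies $yF_S(x)\le-Z^{-4}\min(1,\sigma\bar T)$.*

## 6 Proof Outline

We state two lemmas about general runs and derive the results of Sections 4 and 5 from them. The first, proved in Appendix C, expresses the predictions through the $w_g$.

**Lemma 6.1.** *Suppose $X\le8k$. The following hold for $F_S$.*

1. *Both points of pattern $g$ have margin at least $w_g-O(1)$.*
2. *Every bulk point has margin at least $\sum_gc_gw_g-O(1)$. If it is outside the training set, its margin is also at most $\sum_gc_gw_g+O(1)$.*
3. *Every pattern has $w_g\le\log_+(b_g\bar T)+O(1)$. Every clock has $w_g\ge\log_+(b_g\bar T)-O(\log Z)$.*

The second, proved in Appendix D, says that a pattern records the duration of the longest sufficiently noisy phase, discounted by weight decay.

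Let $t_0$ be the least $t$ with $D(S,t)\ge1/Z$. The *pieces* of a run are the nonempty intersections of its phases with $[t_0,S)$. For a piece $I=[s,t)$, put
$$\Delta_I=\sum_{l\in I}\eta_l,\qquad \beta_I=D(S,t),\qquad \operatorname{noise}(I)=\sqrt{1-\rho(t,s)^2}.$$
Call $I$ *loud* for $g$ if $\operatorname{noise}(I)\ge\Lambda\theta_g$, and *quiet* for $g$ if $\operatorname{noise}(I)\le\theta_g/\Lambda$.

**Lemma 6.2.** *Suppose the run has at most $k$ phases and $X\le8k$. If $g$ is not a clock, then, with empty maxima equal to zero,*
$$\max_{I\text{ loud}}\beta_I\log_+(b_g\Delta_I)-O(\log Z)\ \le\ w_g\ \le\ \max_{I\text{ not quiet}}\beta_I\log_+(b_g\Delta_I)+O(\log Z).$$

### 6.1 Many stages

*Proof of Lemma 4.1.* We have $T\le2\Delta_k$ and $\lambda\le\Lambda^{-14}/\Delta_k$, so $D(S,0)\ge1-2\Lambda^{-14}$. Thus the pieces are the stages, $\bar T\in[\Delta_k/2,2\Delta_k]$, and $X\le2k+2$.

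By (3.1), stage $i$ increases $\nu$ by $\Theta(\tau_0^2\Lambda^{-12i-2k})$. Its noise is therefore $\Theta(\Lambda^{-k-6i})$. For both $\mathsf G_i$ and $\mathsf B_i$, stage $i$ is loud and all later stages are quiet. Earlier stages are shorter.

Let $C$ bound the constants in Lemmas 6.1 and 6.2. Then $w_{\mathsf G_i}-L$ and $w_{\mathsf B_i}$ are both within $(C+1)\log Z$ of $C_1\log Z$. Every clock has $w_g\ge(C_1-C-1)\log Z$. Take $C_1=C+4$. ∎

*Proof of Lemma 4.2.* For pattern points, combine Lemmas 4.1 and 6.1(1). For bulk points, Lemma 6.1(3) gives $w_{\mathsf C_0}=O(Z)$, $w_{\mathsf C_3}=O(\log Z)$ and $w_{\mathsf C_1}-w_{\mathsf C_2}\le L+O(\log Z)$. The margin is therefore at least
$$(1-\omega)L-O(\log Z)=\frac{(k-j)L}{2k}-O(\log Z)\ge2\log Z. \qquad ∎$$

### 6.2 Few phases

*Proof of Lemma 5.1.* Fix $i$. If every piece is quiet for $\mathsf G_i$, the $i$-th summand is at most $O(\log Z)$. Otherwise, let $I$ attain the upper bound of Lemma 6.2 for $\mathsf G_i$. Since $\theta_{\mathsf G_i}/\Lambda=\Lambda\theta_{\mathsf B_i}$, this piece is loud for $\mathsf B_i$. Writing $x_I=\log_\Lambda(\sigma\Delta_I)$, we get
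$$w_{\mathsf G_i}-2w_{\mathsf B_i}\le\beta_IL\big([x_I-2i]_+-2[x_I-2i-1]_+\big)+O(\log Z).$$
The expression in parentheses is at most $1$, and it is positive only if $x_I\in(2i,2i+2)$. These intervals are disjoint, and there are at most $j$ pieces. ∎

*Proof of Lemma 5.2 for $3/2<X\le8k$.* By Lemma 6.1, after discarding negative terms, the margin is at most
$$\frac1k\sum_i(w_{\mathsf G_i}-2w_{\mathsf B_i})-\omega L\min(X-1,1)+O(\log Z).$$
If $X\ge2$, Lemma 5.1 bounds this by $-(k-j)L/(2k)+O(\log Z)\le-1$. If $X<2$, then every $w_{\mathsf G_i}$ is $O(1)$, and the margin is at most $-L/4+O(\log Z)\le-1$. ∎

The other values of $X$ are treated in Appendix C.3.

## 7 Conclusion

In the model of Li, Wei and Ma, no fixed number of annealing stages captures the effect of the learning rate on generalization. One more stage can reduce the required sample size from linear in the training time to a constant, and no larger reduction is possible.

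Our distribution is a worst-case construction, and we make no claim about natural data. The lower bound concerns rates at most one and over-parameterized networks. It does not exclude polynomial decay, which needs logarithmically many phases. Whether the $\log\log S$ factor in Corollary 3.4 can be removed remains open.

## References

1. Y. Avidan, Q. Li, H. Sompolinsky. Connecting NTK and NNGP. arXiv:2309.04522.
2. G. Beugnot, J. Mairal, A. Rudi. On the benefits of large learning rates for kernel methods. arXiv:2202.13733.
3. B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774.
4. O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
5. R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule. arXiv:1904.12838.
6. G. Gripenberg, S.-O. Londen, O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.
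7. M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
8. R. Heckel, F. F. Yilmaz. Early stopping in deep networks: double descent and how to eliminate it. ICLR, 2021.
9. B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu. Optimal learning rate schedules under functional scaling laws. arXiv:2602.06797.
10. Y. Li, C. Wei, T. Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. arXiv:1907.04595.
11. Z. Li, K. Lyu, S. Arora. Reconciling modern deep learning with traditional optimization analyses. arXiv:2010.02916.
12. M. Lu, B. Wu, X. Yang, D. Zou. Benign oscillation of stochastic gradient descent with large learning rates. arXiv:2310.17074.
13. P. Nakkiran. Learning rate annealing can provably help generalization, even for convex problems. arXiv:2005.07360.
14. G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769.
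15. K. You, M. Long, J. Wang, M. I. Jordan. How does learning rate decay help modern neural networks? arXiv:1908.01878.

## A Basic Properties

**Lemma A.1.** *For every run, training set, $t\le S$ and $\|x\|\le1$,*
$$\mathbb E|f(U_t;x)-F_t(x)|=O\big((1+T)^3\varepsilon_m\big).$$

*Proof.* Let $x^{[l]}$ be the component seen by neuron $l$. Write $U_{t,l}=\widetilde U_{t,l}+u_lH_{t,l}$, so that $\|H_{t,l}\|\le T$. Use the inner product $\langle H,H'\rangle=\frac1m\sum_l\langle H_l,H'_l\rangle$. Put
$$\phi_t(x)=\big(\mathbf 1(\langle\widetilde U_{t,l},x^{[l]}\rangle\ge0)\,x^{[l]}\big)_l,$$
and define $\phi'_t$ in the same way using $U_t$. Both have norm at most $1$, and
$$H_{t+1}=\beta_tH_t+\eta_t\widehat{\mathbb E}\big[y\psi(yf(U_t;x))\phi'_t(x)\big].$$

Let $m\varrho$ be the number of neurons with $x^{[l]}\ne0$ and $|\langle\widetilde U_{t,l},x^{[l]}\rangle|\le T\|x^{[l]}\|/\sqrt m$. Then $\varrho\le2$, and Gaussian anticoncentration gives $\mathbb E\varrho\le2T\varepsilon_m^2$. Only these neurons can have different activations under $U_t$ and $\widetilde U_t$. Hence
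$$\|\phi_t'(x)-\phi_t(x)\|\le\sqrt\varrho,\qquad |f(U_t;x)-f(\widetilde U_t;x)-\langle H_t,\phi_t(x)\rangle|\le T\varrho\le T\sqrt{2\varrho}.$$
The random signs $u_l$ give $\mathbb Ef(\widetilde U_t;x)^2\le\tau_t^2$.

Define $H^*_0=0$ and $H^*_{t+1}=\beta_tH_t^*+\eta_t\widehat{\mathbb E}[y\psi(yF_t(x))\phi_t(x)]$. Two centered Gaussians with correlation $z$ are both positive with probability $p(z)$. So $\langle H_t^*,\phi_t(x)\rangle$ has mean $F_t(x)$. It is a sum of independent terms, with standard deviation at most $T/\sqrt m\le T\varepsilon_m$.

The map $H\mapsto\beta_tH+\eta_t\widehat{\mathbb E}[y\psi(y\langle H,\phi_t(x)\rangle)\phi_t(x)]$ is nonexpansive, since its Jacobian is symmetric with spectrum in $[1/4,1]$. By the estimates above, both $H$ and $H^*$ follow this map with expected error $O(\eta_t(1+T)^2\varepsilon_m)$ at step $t$. Summing gives $\mathbb E\|H_t-H_t^*\|=O((1+T)^3\varepsilon_m)$, and the lemma follows. ∎

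Put $T_{s,t}=\sum_{s\le l<t}\gamma_{t,l}$. We have $T_{0,t+1}=\beta_tT_{0,t}+\eta_t$ and $1-\lambda T_{0,t}=D(t,0)>0$. So $T_{0,t}$ increases from $T_{0,1}=\eta_0$ to $T_{0,S}=\bar T$.

**Lemma A.2.** *Let $y_t\ge0$, $0<b\le1$ and $a\ge0$.*

1. *If $y_{t+1}\le\beta_ty_t+\eta_tb\min(1,e^{a-y_t})$ for all $t$, then for $s<t$ and $\delta\in(0,1]$,*
$$y_t\le\max\big\{D(t,s)y_s,\ a+1+\log_+(bT_{s,t}/\delta)\big\}+\delta .$$
2. *If $b\le1/2$ and $y_{t+1}\ge\beta_ty_t+\eta_tbe^{-y_t}$ for all $t$, then $y_te^{y_t}\ge bT_{0,t}$.*

*Proof.* (1) Let $h=a+\log_+(bT_{s,t}/\delta)$. A step $l$ with $y_l>h$ adds at most $\eta_l\delta/T_{s,t}$, so all such steps together contribute at most $\delta$ to $y_t$. If there is no other step in $[s,t)$, we are done. Otherwise, unroll the recursion from the last $l$ with $y_l\le h$, for which $y_{l+1}\le h+1$.

(2) Define the increasing sequence $z_t\ge0$ by $z_te^{z_t}=bT_{0,t}$. The map $y\mapsto\beta_ty+\eta_tbe^{-y}$ is nondecreasing for $y\ge0$. So $y_t\ge z_t$ implies
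$$y_{t+1}\ge be^{-z_t}(\beta_tT_{0,t}+\eta_t)\ge be^{-z_{t+1}}T_{0,t+1}=z_{t+1}. \qquad ∎$$

**Lemma A.3.** *Let $[s,t)$ be a phase whose rates have sum $\Delta$ and maximum $\bar\eta$. Every step $l$ in it satisfies*
$$\eta_l\ge\frac{\bar\eta}{4\Delta}\min\Big(\sum_{s\le i\le l}\eta_i,\ \sum_{l\le i<t}\eta_i\Big).$$

*Proof.* Let $l^*$ maximize $\tilde\eta$, and by symmetry suppose $l\ge l^*$. Log-concavity gives $\tilde\eta_{l+i}/\tilde\eta_l\le\tilde\eta_{l^*+i}/\tilde\eta_{l^*}$. Summing over $i$ yields $\sum_{l\le i<t}\tilde\eta_i\le\Delta\tilde\eta_l/\tilde\eta_{l^*}$. Now use $\tilde\eta\le\eta\le2\tilde\eta$. ∎

**Lemma A.4.** *If $g$ is not a clock, then $\kappa$ is increasing on $[0,1]$, and*
$$\Omega\Big(\frac{\theta b}{\sqrt{1-\rho^2+2r^2}}\Big)\le\kappa(\rho)\le O\Big(\frac{\theta b}{\sqrt{1-\rho^2}}\Big).$$

*Proof.* The derivative of $zp(z)$ is $P(z)=p(z)+z/(2\pi\sqrt{1-z^2})$. On $[0,1)$ it is increasing and of order $(1-z^2)^{-1/2}$. We have $\kappa(\rho)=\frac{a^2}2\int_\chi^1P(\rho z)\,dz$. In this integral, $1-\rho^2\le1-\rho^2z^2\le1-\rho^2+2r^2$. Finally, $a^2(1-\chi)=\theta b$. ∎

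## B Proofs of the Main Theorems

### B.1 Proof of Theorems 3.2 and 3.3

The support of $\mathcal D$ has at most $1/\sigma$ points. By Lemma A.1, Markov's inequality and a union bound, with probability $1-O(\sigma)\ge0.99$ we have
$$|f(U_S;x)-F_S(x)|\le\sigma^2\eta_0/2\qquad\text{on the whole support.}$$

For Algorithm 1, Lemma 4.2 then makes every margin at least $\log(1/\varepsilon)$. So the test error is zero and the test loss is at most $\varepsilon$. The number of steps is $\sum_i\lceil\Lambda^{14i}\Delta_i\rceil=n\Lambda^{O(k)}$.

For Algorithm 2, the margin in Lemma 5.2 is at most $-\sigma^2\eta_0$, since $\bar T\ge\eta_0$ and $Z^{-4}\ge\sigma$. So every bulk point outside the training set is misclassified. As $N\le n$, these points have mass at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. ∎

### B.2 Proof of Theorem 3.5

Work in the Hilbert space of square-integrable $\mathbb R^{2d}$-valued functions of a standard Gaussian $\zeta\in\mathbb R^d$. Let $\phi(x)=(\mathbf 1(\langle\zeta,x_i\rangle\ge0)\,x_i)_{i=1,2}$, which has norm at most $1$. The Ornstein–Uhlenbeck operators $\mathcal P_\rho$ are contractions, with $\mathcal P_\rho\mathcal P_{\rho'}=\mathcal P_{\rho\rho'}$ and $\mathcal K_\rho(x,x')=\langle\phi(x),\mathcal P_\rho\phi(x')\rangle$. Thus $F_t(x)=\langle h_t,\phi(x)\rangle$, where $h_0=0$ and
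$$h_{t+1}=\mathcal P_{\rho(t+1,t)}\big(\beta_th_t+\eta_t\widehat{\mathbb E}[y\psi(yF_t(x))\phi(x)]\big).$$
Since $z\psi(z)\le1/2$, we get $\|h_{t+1}\|^2\le\|h_t\|^2+\eta_t+\eta_t^2$. So $F=\langle h,\phi\rangle$ with $\|h\|^2\le2T$.

Let $h'$ be the result of the constant-rate run with every $\rho$ replaced by $1$. This is gradient descent from zero on a convex $1$-smooth function. The standard convergence bound gives
$$\widehat{\mathcal L}(h')\le\widehat{\mathcal L}(h)+\frac{\|h\|^2}{2T'}\le\widehat{\mathcal L}(h)+\frac T{T'}.$$
Each step is nonexpansive, so replacing one example moves $h'$ by at most $2T'/N$. The loss is $1$-Lipschitz. Exchanging a training example with a test example therefore gives $\mathbb E[\mathcal L(h')-\widehat{\mathcal L}(h')]\le2T'/N$.

It remains to restore the noise. By (3.1), every correlation in the constant-rate run satisfies $1-\rho^2\le T'^2\tau_\xi^2/(S'\tau_0^2)$. So $\delta=T'\sup|\mathcal K_\rho-\mathcal K_1|$ tends to zero as $S'\to\infty$. Put $h_t''=\sum_{s<t}\eta_s\widehat{\mathbb E}[y\psi(yF'_s(x))\phi(x)]$. Then $|F'_t-\langle h''_t,\phi\rangle|\le\delta$, so $h''$ follows gradient descent with gradient errors at most $\delta$. By nonexpansiveness, $|F'-\langle h',\phi\rangle|\le(1+T')\delta$ uniformly over inputs and training sets. This is at most $T/T'$ for large $S'$. ∎

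## C Proofs for the Margins

Throughout this section the run is arbitrary.

### C.1 A priori bounds

The kernel $J$ can be much larger than $\kappa$, and the two labels have different frequencies. We first show that the imbalance nevertheless stays bounded. For $z\in[0,1]$, let
$$\Phi_t(z)=\sum_{s<t}\gamma_{t,s}J(z\rho(t,s))(\alpha_s^+-\alpha_s^-),\qquad\text{so that }\Phi_t(1)=\mu_t .$$

**Lemma C.1.** *For all $t\le S$ and $z\in[0,1]$, we have $|\Phi_t(z)|\le E+3$.*

*Proof.* The Taylor coefficients of $J$ are nonnegative. So $J$ is positive and increasing on $(0,1]$, and $u\mapsto\log J(e^u)$ is convex. It follows that $J(\rho z)/J(z)$ is non-increasing in $z$ for each $\rho\in(0,1]$.

Put $B=E+3$. We prove by induction that $(B-\Phi_t)/J$ is nonnegative and non-increasing on $(0,1]$. This holds for $\Phi_0=0$. Let $\delta_t=\alpha_t^+-\alpha_t^-$ and $\Psi=\beta_t\Phi_t+\eta_t\delta_tJ$. Then
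$$\frac{B-\Psi}J=\beta_t\frac{B-\Phi_t}J+(1-\beta_t)\frac BJ-\eta_t\delta_t$$
is non-increasing. It is also nonnegative, provided $\Psi(1)\le B$. We check this in two cases.

- If $\mu_t\le E+2$, it follows from $\eta_t\delta_tJ(1)\le1$.
- If $\mu_t>E+2$, put $\bar m=w_t+q_t\ge0$. By (3.3), $\alpha_t^+\le\pi^+e^{-\bar m-2}$ and $\alpha_t^-\ge\pi^-e^{-\bar m}/2$. Since $\pi^+\le3\pi^-$, we get $\delta_t\le0$. Hence $\Psi(1)\le\mu_t\le B$.

Finally, $\Phi_{t+1}(z)=\Psi(\rho z)$ with $\rho=\rho(t+1,t)$. Therefore
$$\frac{B-\Phi_{t+1}(z)}{J(z)}=\frac{B-\Psi(\rho z)}{J(\rho z)}\cdot\frac{J(\rho z)}{J(z)},$$
and both factors are nonnegative and non-increasing. This completes the induction. The lower bound follows by exchanging the labels, and the case $z=0$ by continuity. ∎

By (3.3), one of the two margins of a pattern is at most $w_t+q_t+E$. By Lemma C.1, both are at least $w_t+q_t-2E-3$. Thus
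$$\frac{\varepsilon}{64k}\,e^{-w_t-q_t-E}\le\alpha_t\le\min\big(1,e^{2E+3-w_t-q_t}\big). \tag{C.1}$$

Next consider a bulk point with label $y$. Let $\varsigma_g=\cos\angle(v,e_g)$. By (3.2), its margin at time $t$ is
$$\sum_gc_g\Gamma_g+(\text{bulk term})+(\text{tag term}), \tag{C.2}$$
where
$$\Gamma_g=b_g\sum_{s<t}\gamma_{t,s}\big[\alpha^y_sp(\varsigma_g\rho(t,s))+\alpha_s^{-y}p(-\varsigma_g\rho(t,s))\big]\in[0,2w_{g,t}].$$
The bulk term comes from the first components of the bulk examples. It lies in $[0,\sigma Z^{-4}R_t]$, because $\|v\|^2\le2\sigma Z^{-4}$. The tag term is nonnegative, and it vanishes if the point is outside the training set.

**Lemma C.2.** *We have $|\Gamma_g-w_{g,t}|\le2E+6$.*

*Proof.* Let $Y(z)=\sum_{s<t}\gamma_{t,s}A(z\rho(t,s))(\alpha^+_s-\alpha^-_s)$. Then $|\Gamma_g-w_{g,t}|=b\,|Y(|\varsigma_g|)|$, and
$$\Phi_t(z)-\Phi_t(0)=(b+a^2/2)\,Y(z)+(a^2\chi/2)\,Y(\chi z).$$
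Evaluate this at a maximizer of $|Y|$ on $[0,1]$. Lemma C.1 gives $b\max|Y|\le2(E+3)$. ∎

**Lemma C.3.** *Let $M=Z+\log_+(\sigma\bar T)$. Then $E=O(M/\Lambda)$. For every pattern and every $t\le S$,*
$$w_t\le\log_+(b\bar T)+O(1+E),\qquad w_t+q_t=O(M).$$
*For every clock, $w_ge^{w_g}\ge\frac{\varepsilon}{256k}e^{-E}b_g\bar T$.*

*Proof.* The bound on $w_t$ follows from (C.1) and Lemma A.2(1). Hence $W=\max_{g,t}w_{g,t}$ is $O(M+E)$.

Consider a bulk point with frequency $\pi>0$, and let $R'_t$ be its share of $R_t$. Its tag term is at least $R'_t/16$. Since $\sum_g|c_g|\le10$, its margin is at least $R_t'/16-20W$ by (C.2). Lemma A.2(1), applied to $R'_t/16$, gives
$$R_t'/16\le20W+2+\log_+(\pi\bar T)\le20W+2+\log_+(\bar T/n)+n\pi .$$
There are at most $n$ such points, and $\log_+(\bar T/n)=O(M)$. Summing gives $R_t=O(n(M+E))$. So $E=O((M+E)/\Lambda)$, which implies $E=O(M/\Lambda)$.

Since $\kappa$ is nondecreasing and $b/4+\kappa(1)\le1/n$, we have $w_{t+1}+q_{t+1}\le\beta_t(w_t+q_t)+\eta_t\alpha_t/n$. Lemma A.2(1) then gives $w_t+q_t=O(M)$. For a clock, $q_t=0$, and the last claim follows from (C.1) and Lemma A.2(2). ∎

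### C.2 Proof of Lemma 6.1

If $X\le8k$, then $M=O(Z)$ and $E\le1$. Part 1 follows from (3.3) and Lemma C.1. Part 2 follows from (C.2) and Lemma C.2, since the bulk term is at most $E$. Part 3 follows from Lemma C.3, on taking logarithms and using $w_g=O(Z)$. ∎

### C.3 Completing the proof of Lemma 5.2

**Short runs: $X\le3/2$.** Put $\upsilon=\min(1,\sigma\bar T)$. Here $E\le1$, so the two margins of $\mathsf C_0$ always differ by $O(1)$. Hence $\min(\alpha_s^+,\alpha_s^-)=\Omega(\alpha_s)$. Since $p(z)+p(-z)=1/2$, it follows that $\Gamma_{\mathsf C_0}=\Omega(w_{\mathsf C_0})$. By Lemma C.3, this is $\Omega(\upsilon/Z)$. So $\mathsf C_0$ contributes $-\Omega(\upsilon Z^{-3})$ to (C.2).

The bulk term is at most $\upsilon Z^{-4}$, because $R_S\le\bar T$ and $\sigma R_S\le1$. The positive coefficients sum to at most $2$. Their patterns have $b_g\le\sigma\Lambda^{-2}$, so $\Gamma_g\le b_g\bar T/2\le\upsilon\Lambda^{-1/2}/2$. The margin is therefore at most
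$$\upsilon\big(-\Omega(Z^{-3})+Z^{-4}+\Lambda^{-1/2}\big)\le-\upsilon Z^{-4}.$$

**Long runs: $X>8k$.** Now $M=Z+LX$. By (C.2) and Lemma C.2, the margin is at most $\sum_gc_gw_g+O(1+E)$. Lemma C.3 gives $w_g\le LX+O(1+E)$ for every $g$, and
$$w_{\mathsf C_3}\ge L(X-2k-1)-O(E+\log M).$$
Since $4(X-2k-1)\ge11X/4$, the margin is at most
$$-\tfrac34LX+O(\log Z+\log X+LX/\Lambda)\le-1. \qquad ∎$$

## D Proof of Lemma 6.2

By Lemma C.3, we have $E\le1$ and $w_t+q_t=O(Z)$ at all times.

### D.1 Upper bound

We follow $D(S,t)w_t$ across the pieces. At $t_0$ it is $O(1)$: either $t_0=0$, or it is at most $D(S,t_0-1)w_{t_0-1}+1$.

Let $I=[s,t)$ be quiet. For $l\in I$ we have $1-\rho(t,l)^2\le r^2$, so Lemma A.4 gives $\kappa(\rho(t,l))=\Omega(\Lambda b)$. Hence
$$w_t-D(t,s)w_s=\frac b4\sum_{l\in I}\gamma_{t,l}\alpha_l=O(q_t/\Lambda)\le1/k .$$
For any other piece, (C.1) and Lemma A.2(1) with $\delta=1/k$ give
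$$D(S,t)w_t\le\max\big\{D(S,s)w_s,\ \beta_I\log_+(b\Delta_I)+O(\log Z)\big\}+1/k .$$
There are at most $k$ pieces, so the upper bound follows by induction.

### D.2 Lower bound

Let $I=[s,t)$ be loud, with $\Delta=\Delta_I$ and largest rate $\bar\eta$. Since $w_S\ge\beta_Iw_t$, it suffices to show that $w_t\ge\log(b\Delta)-O(\log Z)$. We may assume $b\Delta\ge1$, so that $\Delta\ge\Lambda$.

**Step 1: a short interval near the end of the piece.** The steps $l\in I$ with $\Delta/Z^2\le\sum_{l\le i<t}\eta_i\le2\Delta/Z^2$ form an interval $[s',t')$. By Lemma A.3, all its rates are at least $\bar\eta/(4Z^2)$.

Let $I'$ be this interval without its first step, and put $h=|I'|$. The rates in $I'$ sum to at least $\Delta/Z^2-2$, so
$$h\bar\eta\ge\Delta/(2Z^2). \tag{D.1}$$
Also $1/Z\le D(t,s)\le e^{-\lambda\Delta}$, so $\lambda\Delta\le\log Z$. For $l\in I'$, this gives
$$D(t,l)\ge1-2Z^{-2}\log Z\ge1/2,\qquad w_l\le w_t/D(t,l)\le w_t+1. \tag{D.2}$$

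**Step 2: the noise is spread across this interval.** Let $s'\le i<l<t'$. By (3.1) and (D.1),
$$\frac{\nu_l-\nu_i}{\nu_t-\nu_s}\ge D(t,s)^2\,\frac{(l-i)\bar\eta^2/(16Z^4)}{\bar\eta\Delta}\ge\frac{l-i}{32Z^8h}.$$
We have $1-\rho(l,i)^2\ge(\nu_l-\nu_i)/\nu_t$, and loudness means $(\nu_t-\nu_s)/\nu_t\ge\Lambda^2\theta^2$. Lemma A.4 therefore gives
$$\kappa(\rho(l,i))=O\Big(\frac{bZ^4}\Lambda\sqrt{\frac h{l-i}}\Big).$$
For $i<s'$, we use $\rho(l,i)\le\rho(l,s')$ and apply the same bound at $s'$. Since $\sum_{u=1}^hu^{-1/2}\le2\sqrt h$, every $i$ satisfies
$$\sum_{l\in I',\ l>i}\kappa(\rho(l,i))=O(bhZ^4/\Lambda).$$

**Step 3: the hard part contributes little on average.** By (D.2), $\gamma_{l,i}\le2\gamma_{t,i}$ for $l\in I'$ and $i<l$. Exchanging the order of summation,
$$\sum_{l\in I'}q_l\le O(bhZ^4/\Lambda)\sum_{i<t}\gamma_{t,i}\alpha_i=O(hZ^4w_t/\Lambda)\le h .$$
Jensen's inequality gives $\sum_{l\in I'}e^{-q_l}\ge h/e$.

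**Step 4: the easy part must grow.** Combining this with (C.1), (D.1) and (D.2),
$$w_t\ge\frac b4\sum_{l\in I'}\gamma_{t,l}\alpha_l\ge Z^{-O(1)}\,b\bar\eta\,e^{-w_t}\sum_{l\in I'}e^{-q_l}\ge Z^{-O(1)}\,b\Delta\,e^{-w_t}.$$
Since $w_t=O(Z)$, taking logarithms gives $w_t\ge\log(b\Delta)-O(\log Z)$. ∎
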